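# Shrinking Samples in Genetic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When fitness is estimated from random examples, it is customary to keep the sample size fixed or to increase it during the run. We show that a basic genetic programming algorithm needs the opposite. We study the Linear GP of Kötzing, Neumann and Spöhel, which learns a linear function with weights $\pm1$, on inputs whose bits equal 1 with probability $p$. For every constant $p\in(1/2,1)$, all constant or growing sample sizes need exponential time, and the best memoryless comparison rule needs time $n^{\Theta(\log n)}$. A geometrically shrinking sample succeeds in polynomial time. We also determine the best exponent that any choice of sample sizes can achieve. Under the uniform distribution, shrinking samples need $\Theta(n^2\log^2 n)$ examples in total, which is optimal among all schedules, whereas constant or growing samples need $\Omega(n^3)$.

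**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Genetic Programming, PAC Learning, Sample Size, Runtime Analysis

## 1. INTRODUCTION

Genetic programming (GP) can rarely test a program on all inputs, so it compares programs on random samples. Kötzing, Neumann and Spöhel [4] began the runtime analysis of this process. Their Linear GP learns a linear function with $n$ weights from $\{-1,1\}$ by flipping one weight at a time. Under the uniform distribution it needs $O(n^2)$ iterations, provided that each uses at least a large constant times $n\log n$ examples. Lissovoi and Oliveto [6] survey this and later work on sampled fitness in GP.

We ask how the sample size should change as Linear GP approaches its target. The usual advice in stochastic optimization is to let it grow [2, 10], or to let a statistical race decide each comparison [8]. Both fail as soon as the input bits are biased towards 1. For a constant probability $p\in(1/2,1)$ of a 1, we obtain the following learning times.

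| Choice of sample sizes | Iterations | Theorem |
|---|---|---|
| constant or growing, even adaptively | $e^{\Omega(n)}$ | 6 |
| best memoryless rule, including races | $n^{\Theta(\log n)}$ | 7 |
| geometrically shrinking | $n^{O(1)}$ | 8 |
| best of all schedules | $n^{\gamma(p)\pm o(1)}$ | 9, 10 |

The exponent $\gamma(p)$ is explicit. For example, $\gamma(1/2)=2$ and $\gamma(2/3)\approx2.80$. Shrinking also pays in the original setting $p=1/2$. There it improves the total of $O(n^3\log n)$ examples given by [4] to $O(n^2\log^2n)$, and we prove a matching lower bound for all schedules.

The explanation starts from the analysis in [4]. Errors on positive and negative weights partly cancel, and this forces the algorithm to make neutral steps. For $p>1/2$ these steps become harmful, so only sampling errors let them through. With $t$ wrong weights of each sign, such errors are frequent enough only if the sample size is $O(t\log n)$. Early in the run, however, a sample of size $\Omega(n)$ is needed to make progress against random mutation.

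The closest rigorous work is by Qian et al. [9]. They show that very large samples can hurt on noisy LeadingOnes, where a moderate fixed size works. They also construct an artificial noise model in which adaptive sampling beats every fixed size. Marino and Ricci-Tersenghi [7] and Angelini et al. [1] observe in experiments that the sample size of a hill climber acts like an inverse temperature and can be too small or too large. For simulated annealing, Wegener [11] gave natural instances on which cooling beats every fixed temperature, and Hajek and Sasaki [3] showed that monotone cooling need not be optimal. Like Wegener, we exploit that different stages of a run need different amounts of noise. To our knowledge, ours is the first natural learning problem on which shrinking samples provably beat all growing ones by an exponential factor.

Section 2 defines the model, and Section 3 analyzes a single comparison. Section 4 treats growing, memoryless and shrinking samples. Section 5 determines the optimal exponent, and Section 6 counts examples under the uniform distribution.

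## 2. PROBLEM AND ALGORITHMS

The target is $f_{\rm OPT}(x)=\sum_{i=1}^n w_ix_i$ with $x\in\{0,1\}^n$ and $w_i\in\{-1,1\}$. Candidate functions $f$ have the same form. Under the distribution $D_p$, the bits of $x$ are independent and equal 1 with probability $p$. Throughout, $p\in[1/2,1)$ is a constant and $q=1-p$. For an example $x$ and a multiset $S$ of examples, let
$$e_x(f)=|f(x)-f_{\rm OPT}(x)|,\qquad e_S(f)=\sum_{x\in S}e_x(f).$$

Algorithm 1 is the algorithm of [4] with a variable sample size.

**Algorithm 1: Linear GP with a schedule.**

```
1  choose the weights of f uniformly at random
2  for τ = 1, 2, ... do
3      obtain a sample size z_τ ≥ 1 from the schedule
4      let f' be f with one uniformly chosen weight negated
5      draw a multiset S of z_τ independent examples from D_p
6      if e_S(f') ≤ e_S(f) then f ← f'
```

A *schedule* is any rule for line 3. It may be randomized, and in our lower bounds it may know the target and the entire past. A schedule is *growing* if $z_1\le z_2\le\cdots$ in every run, which includes constant sample sizes. The *learning time* $T$ is the number of iterations until $f=f_{\rm OPT}$ for the first time. We stop the analysis at that point.

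Our upper bounds hold for every target and every initial function. Our lower bounds hold for random initialization and every target with at least $\rho n$ weights of each sign, where $\rho>0$ is a constant. For $\rho=1/3$ this covers all but an exponentially small fraction of the targets. Hidden constants may depend on $p$ and $\rho$. We assume that $n$ is large, and "with high probability" means with probability $1-o(1)$.

## 3. PROPERTIES OF BIASED SAMPLING

As in [4], let $b$ and $c$ count the positive and the negative target weights that $f$ gets wrong. Let $S_k$ and $S'_k$ denote independent binomial variables with $k$ trials and success probability $p$. Then $(f_{\rm OPT}(x)-f(x))/2$ is distributed as $S_b-S'_c$.

Put $t=\max(b,c)$ and $m=\min(b,c)$. We call $(t,m)$ the *state*, $t$ the *level*, and $t+m$ the *distance*. States with $m=t$ form the *diagonal*.

Suppose that $f'$ differs from $f$ in position $i$. Then $Y=(e_x(f)-e_x(f'))/2$ is 0 if $x_i=0$ and is $\pm1$ otherwise. Hence there is a number $u\in[-1,1]$, the *resistance* of the flip, such that
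$$P(Y=0)=q,\qquad P(Y=\pm1)=p(1\mp u)/2 .$$
The flip increases the expected error by $2pu$. The two resistances that matter most are
$$u_t=P(S_t=S'_t)\qquad\text{and}\qquad v_t=(p-q)\,u_{t-1}.$$

**LEMMA 1.** *The sequence $u_t$ is decreasing. For $t\ge1$ we have $u_t=\Theta(t^{-1/2})$, $u_t-u_{t+1}=\Theta(t^{-3/2})$, and*
$$v_t\le\lambda u_t,\qquad\text{where }\lambda=\frac{p^2-q^2}{p^2+q^2}<1 .$$

PROOF. Fourier inversion gives
$$u_t=\int_{-1/2}^{1/2}(1-4pq\sin^2\pi\theta)^t\,d\theta .$$
The integrand is $e^{-\Theta(t\theta^2)}$ for $|\theta|\le1/4$ and at most $(1-2pq)^t$ elsewhere. The integrand for $u_t-u_{t+1}$ has the additional factor $4pq\sin^2\pi\theta=\Theta(\theta^2)$. This gives monotonicity and both estimates. Finally, the last trials of $S_t$ and $S'_t$ agree with probability $p^2+q^2$. So $u_t\ge(p^2+q^2)u_{t-1}$, and $p-q=p^2-q^2$. □

Let $R(b,c)=2P(S_b\ge S'_c)-1$. For an integer $d$, the difference $|d+1|-|d|$ is $1$ if $d\ge0$ and $-1$ otherwise. Thus a flip from $(b,c)$ to $(b+1,c)$ has resistance $R(b,c)$, and its reverse has resistance $-R(b,c)$. The same holds with the two signs exchanged.

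The function $R$ is non-decreasing in its first argument and non-increasing in its second. By symmetry, $R(t,t)=u_t$. Moreover,
$$P(S_{t-1}\ge S'_t)=(1-u_{t-1})/2+q\,u_{t-1},$$
so $R(t-1,t)=-v_t$. These facts give Table 1.

| Move | New state | Possible when | Resistance |
|---|---|---|---|
| raise | $(t+1,m)$ | | $\ge u_t$, with equality if $m=t$ |
| drop | $(t-1,m)$ | $m<t$ | $\le0$ |
| fill | $(t,m+1)$ | $m<t$ | $\le0$ |
| drain | $(t,m-1)$ | $m\ge1$ | $\ge v_m$, with equality if $m=t$ |

**Table 1: The four moves from state $(t,m)$.**

For $p=1/2$, drains from the diagonal are the neutral steps of [4]. For $p>1/2$, every diagonal state is a strict local minimum of the expected error.

Let $A_z(u)$ be the probability that a flip of resistance $u$ is accepted on $z$ examples, and define
$$I(u)=-\ln\bigl(q+p\sqrt{1-u^2}\bigr).$$

**LEMMA 2.** *The function $A_z$ is non-increasing, and $A_z(0)\ge1/2$. The ratio $I(u)/u^2$ is bounded and non-decreasing on $(0,1]$, and it tends to $p/2$ as $u\to0$. There is a constant $c_0$ such that, for all $z\ge1$ and $0\le u\le u_1$,*
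$$\tfrac14\,e^{-zI(u)-c_0\sqrt{zI(u)}}\le A_z(u)\le e^{-zI(u)}.\tag{1}$$

PROOF. We have $A_z(u)=P(W\ge0)$, where $W$ is the sum of $z$ independent copies of $Y$. The first claims follow by coupling and symmetry. The function $I(u)=-\ln(1-p(1-\sqrt{1-u^2}))$ is a power series in $u^2$ with nonnegative coefficients and leading term $pu^2/2$. As $I(1)$ is finite, the claims on $I$ follow.

For (1) we use Cramér's change of measure. With $\theta=\frac12\ln\frac{1+u}{1-u}$ we have $\mathbb E e^{\theta Y}=e^{-I(u)}$, and the law of $Y$ tilted by $e^{\theta Y}$ is symmetric. Writing $\tilde{\mathbb E}$ for the tilted expectation,
$$A_z(u)=e^{-zI(u)}\,\tilde{\mathbb E}\bigl[e^{-\theta W}\mathbf 1_{W\ge0}\bigr].$$
This gives the upper bound. By symmetry and Chebyshev's inequality, the event $0\le W\le2\sqrt z$ has tilted probability at least $3/8$. Since $u\le u_1<1$, we have $\theta=O(\sqrt{I(u)})$, and the lower bound follows. □

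Together, the two lemmas give
$$I(u_t)=\Theta(1/t)\qquad\text{and}\qquad I(v_t)\le\lambda^2I(u_t).\tag{2}$$
For $p>1/2$ we also have $I(v_t)=\Theta(1/t)$.

**LEMMA 3.** *Consider an iteration with sample size $z$ in a state $(t,m)$ with $t\ge1$.*

*(a) With probability at least $\frac12(t/n)^2A_z(v_t)$, this iteration or the next one makes a drop that is not preceded by a raise.*

*(b) If the target has at least $\rho n$ weights of each sign, $m<t$ and $m\le\rho n/3$, then the iteration makes a fill with probability at least $\rho/3$.*

PROOF. Off the diagonal, $t$ positions give a drop, so a drop has probability at least $t/(2n)$. On the diagonal, a drain has probability $(2t/n)A_z(v_t)$ and leads off the diagonal. This proves (a). In (b), at least $2\rho n/3$ positions give a fill, and each is accepted with probability at least $1/2$. □

We also need the classical gambler's ruin estimate.

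**LEMMA 4.** *Let $k\ge2$, and let $X_0\ge2k,X_1,\dots$ be an integer process with steps in $\{-1,0,1\}$. Suppose that whenever $k<X_\tau<2k$, a step $+1$ is at least twice as likely as a step $-1$, given the past. Then the process reaches $k$ within $L$ steps with probability at most $L2^{1-k}$.*

PROOF. After each step from $2k$ to $2k-1$, the process $2^{-X_\tau}$ is a supermartingale until $k$ or $2k$ is reached. So $k$ comes first with probability at most $2^{1-k}$. There are at most $L$ such attempts. □

Freezing the process at a stopping time preserves the hypothesis of Lemma 4.

## 4. RUNTIME ANALYSIS

We first show that the sample has to be large at some early point of the run.

**LEMMA 5.** *There is an integer $k=\Theta(n)$ with $k\le\rho n/16$ such that the following holds for every schedule. Let $\sigma$ be the first iteration with $z_\sigma>k$. The probability that the distance is at most $k$ at some time before iteration $\sigma$ and within the first $L$ iterations is at most $L2^{1-k}+e^{-\Omega(n)}$.*

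PROOF. Consider any $k\ge1$, a state with $k<t+m<2k$, and a sample size $z\le k$. Spoiling a correct weight of the sign that has $m$ wrong weights has resistance $R(m,t)\le u_t$. As $t>k/2$, we have $zI(u_t)=O(1)$. By (1), the flip is accepted with probability at least some $c_1\in(0,1/2]$ that depends only on $p$.

Now take $k=\lfloor c_1\rho n/8\rfloor$. The distance increases with probability at least $c_1\rho/2\ge4k/n$ and decreases with probability at most $2k/n$. The initial distance is at least $n/3\ge2k$ with probability $1-e^{-\Omega(n)}$. Apply Lemma 4 to the distance, frozen at the start of iteration $\sigma$. □

A growing schedule cannot undo this large sample size, and it then fails even to approximate the target.

**THEOREM 6.** *Let $p>1/2$. There is a constant $\alpha>0$ such that, for every growing schedule and every integer $1\le j\le\alpha n$, Linear GP reaches a level below $j$ within $e^{\alpha n/j}$ iterations with probability $O(e^{-\alpha n/j})$. In particular, $T\ge e^{\alpha n}$ with probability $1-e^{-\Omega(n)}$.*

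PROOF. We consider only the first $L=e^{\alpha n/j}$ iterations. Take $k$ and $\sigma$ from Lemma 5, let $k'=\lfloor k/2\rfloor$, and choose $\alpha$ small enough that $2j\le k'$. A level below $j$ then implies a distance below $k'$. We exclude three events.

The first is that the distance is at most $k$ at some time before iteration $\sigma$. Lemma 5 bounds its probability.

The second is that some iteration $\tau\ge\sigma$ makes a drain from a state with $m\le j$. Such a drain has resistance at least $v_j$, and $z_\tau>k$. So this event has probability at most $Le^{-kI(v_j)}=Le^{-\Omega(n/j)}$.

The third is that, from iteration $\sigma$ on, the distance falls from above $k$ to $k'$ while $m<j$ holds throughout. Every state with $m<j$ and $k'<t+m<2k'$ is off the diagonal. There the distance increases with probability at least $\rho/3$, by Lemma 3(b), and decreases with probability at most $k/n\le\rho/16$. By Lemma 4, this event has probability at most $L2^{1-k'}$.

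For small $\alpha$, all three probabilities are $O(e^{-\alpha n/j})$. Suppose that none of the events occurs. Then the distance exceeds $k'$ until $m\ge j$ first holds at or after the start of iteration $\sigma$. From then on $m\ge j$ remains true, because only drains decrease $m$. So the level is always at least $j$. □

The expected error at level $t$ is $2\,\mathbb E|S_t-S'_m|\ge\mathbb E|S_t-S'_t|=\Omega(\sqrt t)$. Hence, with high probability, a growing schedule finds in polynomial time only functions of expected error $\Omega(\sqrt{n/\log n})$.

One might try to avoid this by a better comparison. A *memoryless rule* replaces lines 3, 5 and 6 by a procedure that accepts a flip of resistance $u$ with probability $A(u)$, independently of the past. Here $A$ is any non-increasing function with $A(0)\ge1/2$, and it may depend on $n$ and $p$. Examples are:

- sample sizes drawn independently from any fixed distribution;
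- races that stop when the running sum of error differences crosses symmetric thresholds;
- the Metropolis rule applied to the exact expected error.

Lemma 3 holds for such rules with $A$ in place of $A_z$.

**THEOREM 7.** *Let $p>1/2$. Every memoryless rule has $T\ge n^{\Omega(\log n)}$ with high probability. Independent sample sizes from a suitable distribution give $T\le n^{O(\log n)}$ with high probability.*

PROOF. *Lower bound.* By Lemma 1, there is a constant integer $B\ge2$ with $u_{Bk}\le v_{2k}$ for all $k\ge1$. Let $k_i=B^i\lceil n^{1/4}\rceil$, and let $J=\Theta(\log n)$ be maximal with $k_J\le\sqrt n$. We show that $T>n^{J/8}$ with high probability.

Suppose first that $A(u_{k_i})\le n^{-1/4}A(u_{k_{i+1}})$ for all $0\le i<J$. As $v_1=p-q\ge u_{k_0}$, we get
$$A(v_1)\le A(u_{k_0})\le n^{-J/4}.$$
With high probability the initial state has $m\ge1$. Reaching the target then requires a drain from a state with $m=1$, which has resistance at least $v_1$. A union bound over the iterations finishes this case.

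Otherwise some $k=k_i$ satisfies $A(u_{Bk})<n^{1/4}A(u_k)$. Consider a state with distance strictly between $2k$ and $4k$. If it is diagonal, then $k<t<2k$. The distance then increases with probability $(1-2t/n)A(u_t)\ge A(u_k)/2$, and it decreases with probability
$$(2t/n)A(v_t)\le4n^{-1/2}A(u_{Bk})\le4n^{-1/4}A(u_k).$$
Off the diagonal, these two probabilities are at least $\rho/3$ and at most $4n^{-1/2}$, respectively. The initial distance exceeds $4k$ with high probability. Lemma 4 gives $P(T\le n^{J/8})\le n^{J/8}2^{1-2k}+o(1)=o(1)$.

*Upper bound.* Define $\kappa=\Theta(\log n)$ by $\lambda^{-2\kappa}=n^7$. Choose $z\in\{1,\dots,n^2\}$ with probability $\nu z^\kappa$, where $\nu\ge n^{-2\kappa-2}$ is the normalizing factor. Fix a level $t\ge1$ and write $I_t=I(u_t)$. Maximizing $z^\kappa e^{-zI_t}$ over $z$ gives
$$A(u_t)\le n^2\nu\,\bigl(\kappa/(eI_t)\bigr)^\kappa .$$
By (2), the size $z=\lceil\kappa/(\lambda^2I_t)\rceil$ is at most $n^2$ and satisfies $zI(v_t)\le\kappa+O(1)$. Its contribution alone gives
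$$A(v_t)\ge\nu\,\bigl(\kappa/(e\lambda^2I_t)\bigr)^\kappa n^{-o(1)}\ge n^{5-o(1)}A(u_t).$$

In a pair of iterations, level $t$ is left downwards with probability at least $A(v_t)/(2n^2)$ and upwards with probability at most $2A(u_t)$. So the first exit is upwards with probability at most $n^{-3+o(1)}$, and with high probability the run contains no raise. Since $A(v_t)\ge\nu A_1(v_t)\ge\nu q$, each level is left in expected time $n^{O(\log n)}$. Markov's inequality completes the proof. □

In contrast, a sample that shrinks slowly enough gives polynomial time. The schedule needs no feedback from the run.

**THEOREM 8.** *Let $G>\frac12(p/q+q/p)^2$ be a constant, let $L=n^G$, and let*
$$z_\tau=\lceil n^2e^{-\tau/L}\rceil .$$
*Then $T\le2L\ln n$ with high probability.*

PROOF. The condition on $G$ says that $G>2/(1-\lambda^2)$. So we can fix $\eta>0$ with
$$G-2-\lambda^2(G+2\eta)\ge\eta .$$
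Let $y_t=(G+\eta)\ln n/I(u_t)=\Theta(t\log n)$. Lemmas 1 and 2 give a constant $c_2>0$ with $y_{t+1}/y_t\ge(u_t/u_{t+1})^2\ge e^{c_2/t}$ for all $t\ge1$. We decrease $c_2$ so that also $e^{c_2}(G+\eta)\le G+2\eta$.

For $t=n,n-1,\dots,1$, let *window $t$* consist of the iterations with
$$y_t\le n^2e^{-\tau/L}<e^{c_2/t}y_t .$$
The windows are disjoint and occur in this order within the first $2L\ln n$ iterations. Window $t$ has length $\Omega(L/t)$.

Call an iteration *bad* if it makes a raise from some level $s\ge1$ although $z_\tau\ge y_s$. By (1), each iteration is bad with probability at most $n^{-G-\eta}$. With high probability, none of the first $2L\ln n$ iterations is bad.

In window $t$, inequality (2) gives $z_\tau I(v_t)\le\lambda^2(G+2\eta)\ln n+O(1)$. Split the window into pairs of iterations and apply Lemma 3(a) and (1). The level stays equal to $t$ throughout window $t$ with probability at most
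$$\exp\Bigl(-\Omega(L/t)\,(t/n)^2\,n^{-\lambda^2(G+2\eta)-o(1)}\Bigr)\le\exp\bigl(-n^{\eta-o(1)}\bigr).$$
With high probability this happens for no $t$.

Assume that both high-probability events hold. Until the end of window $t$ we have $z_\tau\ge y_s$ for all $s\le t$, so no raise from a level $s\le t$ occurs. By downward induction, the level is at most $t$ when window $t$ begins and at most $t-1$ when it ends. The target is therefore found by the end of window 1. □

The bound on $G$ increases with $p$. Hence, for any $p_0<1$, one schedule serves all $p\in[1/2,p_0]$.

## 5. THE OPTIMAL EXPONENT

For $t\ge1$, let $r_t=I(v_t)/I(u_t)$, which is at most $\lambda^2$. Define
$$\gamma_t=2\,(1+r_t+r_tr_{t+1}+r_tr_{t+1}r_{t+2}+\cdots),\qquad\gamma=\gamma(p)=\sup_{t\ge1}\gamma_t .$$
Then $\gamma_t=2+r_t\gamma_{t+1}$. Lemmas 1 and 2 give $r_t\to(p-q)^2$, and hence $\gamma_t\to1/(2pq)$. Therefore
$$\frac1{2pq}\le\gamma(p)\le\frac12\Bigl(\frac pq+\frac qp\Bigr)^2 .$$

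The recursion has the following meaning. If undoing a raise costs $n^{\gamma_{t+1}}$ iterations, we can afford to accept raises with probability $n^{-\gamma_{t+1}}$. Drains are then accepted with probability about $n^{-r_t\gamma_{t+1}}$, and picking two wrong weights in a row costs another factor $n^2$. We now prove that no schedule does better.

**THEOREM 9.** *For every constant $\varepsilon>0$ and every schedule, $T\ge n^{\gamma-\varepsilon}$ with high probability. Moreover, from any function whose level exceeds a suitable constant, $P(T\le L)=O(L/n^2)$ for all $L\ge1$.*

PROOF. For a constant integer $K\ge1$, let $\beta_t=0$ for $t>K$ and $\beta_t=2+r_t\beta_{t+1}$ for $t\le K$. Then $\beta_t\le\gamma$ and $\beta_t\le2+\beta_{t+1}$ for all $t$. For fixed $t$, the value $\beta_t$ tends to $\gamma_t$ as $K\to\infty$. So we can choose $K$ with $\beta:=\max_t\beta_t>\gamma-\varepsilon/2$.

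Put $N=K+\lceil\gamma\rceil+1$ and $M=12N/\rho$, and write $y_+=\max(y,0)$. For $0\le s<K$, define
$$h_s(t,m)=\begin{cases}1&\text{if }t\le s,\\ 0&\text{if }t>s\text{ and }m=t,\\ 2^{(s-m)_+}\,(M/n)^{\,t-s+(m-s)_+}&\text{if }t>s\text{ and }m<t.\end{cases}$$
For large $n$ these values lie in $[0,1]$. We apply a drift argument (see [5]) to the potential
$$\Psi=\sum_{s=0}^{K-1}n^{\beta_{s+1}}h_s .$$
At the target we have $\Psi\ge n^\beta$, and at all levels $t\ge N$ we have $\Psi\le1$. We claim that one iteration increases $\Psi$ by at most $n^{o(1)}$ in expectation, whatever its sample size $z$ is. This is clear for $t>N$, so let $1\le t\le N$.

*Off the diagonal.* For $s\ge t$, the value $h_s=1$ cannot increase. For $s<t$, a raise decreases $h_s$, a fill at least halves it, and a drop or drain multiplies it by at most $n/M$. A fill has probability at least $\rho/3$, while drops and drains together have probability at most $2N/n$. The expected change of $h_s$ is thus at most $h_s\,(2N/M-\rho/6)=0$.

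*On the diagonal.* For $s\ge t$, again $h_s$ cannot increase. For $s<t$ we have $h_s=0$. A drain has probability $(2t/n)A_z(v_t)$ and gives $h_s=(M/n)^{2(t-s)-1}$. A raise has probability at most $A_z(u_t)\le A_z(v_t)$ and gives $h_s=(M/n)^{2(t-s)+1}$. Since $\beta_{s+1}\le2(t-s-1)+\beta_t$, the terms with $s<t$ contribute an expected gain of
$$O(n^{\beta_t-2})\,A_z(v_t).\tag{3}$$
For $t\ge K$ this is $O(1)$, because $\beta_t\le2$.

For $t<K$, put $X=n^{\beta_{t+1}}e^{-zI(u_t)}$. By (1) and the definitions of $r_t$ and $\beta_t$, the gain (3) is $O(X^{r_t})$. This is $O(1)$ if $X\le1$.

If $X>1$, then $zI(u_t)\le\gamma\ln n$. A raise has probability $(1-2t/n)A_z(u_t)$ and reduces $h_t$ from $1$ to $M/n$. By (1), the term $s=t$ therefore contributes an expected loss of at least
$$\tfrac12\,n^{\beta_{t+1}}A_z(u_t)\ge n^{-o(1)}X .$$
The net change is at most $O(X^{\lambda^2})-n^{-o(1)}X$. As $\lambda<1$, this is at most $n^{o(1)}$ uniformly in $X$, which proves the claim.

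From an initial level of at least $N$, Markov's inequality for $\Psi$ at time $\min(T,L)$ gives
$$P(T\le L)\le(1+Ln^{o(1)})\,n^{-\beta}.$$
A random initial function has such a level with high probability, so the first statement follows. For the second, take $K=1$. Then $\beta=2$, the case $t<K$ does not arise, and the expected increase per iteration is $O(1)$. □

The exponent $\gamma$ can be attained without knowing the target, by adapting the sample size to the observed errors.

**THEOREM 10.** *For every constant $\varepsilon>0$ there is a schedule with $\mathbb E[T]=O(n^{(1+\varepsilon)\gamma})$. It uses only $n$, $p$, $\varepsilon$ and the residuals of the current function on $\lceil\ln^2n\rceil$ additional examples per iteration.*

PROOF. The variable $(f_{\rm OPT}(x)-f(x))/2$ has mean $\mu=p(b-c)$ and variance $V=pq(b+c)$. Hence
$$t=\tfrac12\bigl(V/(pq)+|\mu|/p\bigr).$$
The schedule evaluates this formula with the empirical mean and variance, and rounds to the nearest integer $\hat t\in[1,n]$. With $g_t=(1+\varepsilon)\gamma_t$, it chooses
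$$z=\lceil g_{\hat t+1}\ln n/I(u_{\hat t})\rceil .$$

The centered residual divided by $\sqrt t$ is sub-Gaussian with a constant parameter, so its square is sub-exponential. The inequalities of Hoeffding and Bernstein give $|\hat t-t|\le t(\ln n)^{-1/4}$ with probability $1-n^{-\omega(1)}$. On this event, either $\hat t=t$, or $t\ge(\ln n)^{1/4}$ and $\hat t=(1+o(1))t$. By Lemmas 1 and 2 and the convergence of $\gamma_t$, both cases give
$$z=(1+o(1))\,g_{t+1}\ln n/I(u_t),$$
uniformly in $t$.

So a raise from level $t$ has probability at most $n^{-g_{t+1}+o(1)}$ per iteration. Note that $g_t=2+2\varepsilon+r_tg_{t+1}$. By Lemma 3(a) and (1), a pair of iterations leaves level $t$ downwards with probability at least
$$d_t=(t/n)^2n^{-r_tg_{t+1}-o(1)}=t^2n^{-g_t+2\varepsilon-o(1)}.$$

Let $E_t$ be the largest expected time to reach level $t-1$ from a function of level $t$, with $E_t=0$ above the highest level. These times are finite, since the process is a finite Markov chain that can always descend. Running two iterations, and stopping early if the level changes, we obtain
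$$E_t\le2+2n^{-g_{t+1}+o(1)}E_{t+1}+(1-d_t)E_t .$$
If $E_{t+1}\le n^{g_{t+1}-\varepsilon}$, this yields $E_t\le3/d_t\le n^{g_t-\varepsilon}/t^2$. By downward induction the last bound holds for all $t$. Summing over $t$ proves the theorem. □

## 6. THE UNIFORM DISTRIBUTION

For $p=1/2$ we have $v_t=0$. Theorem 9 then shows that no schedule improves on the $O(n^2)$ iterations of [4]. The schedule still affects the *cost* $\sum_{\tau\le T}z_\tau$, which is the total number of examples used.

**THEOREM 11.** *Let $p=1/2$.*

*(a) For every constant $\varepsilon>0$ there is a fixed non-increasing sequence of sample sizes with which Linear GP, with probability at least $1-\varepsilon$, finds the target in $O(n^2)$ iterations at cost $O(n^2\log^2n)$.*

*(b) Every schedule has expected cost $\Omega(n^2\log^2n)$.*

*(c) Every growing schedule has expected cost $\Omega(n^3)$.*

Repeating the sequence from (a) until it succeeds gives expected cost $O(n^2\log^2n)$, so (b) is tight.

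PROOF. *(a)* We use phases $j=\lfloor\log_2n\rfloor,\dots,1,0$. For a constant $C\ge8$, phase $j$ consists of $\lceil Cn^2/2^j\rceil$ pairs of iterations with sample size
$$\lceil3\ln n/I(u_{2^{j+1}})\rceil=O(2^j\log n).$$
The total length and cost are as claimed. In phase $j$, a raise from a level below $2^{j+1}$ has probability at most $n^{-3}$ per iteration. With high probability no such raise occurs in any phase.

Call a pair in phase $j$ *successful* if it starts below level $2^j$ or contains a drop. By Lemma 3(a), each pair is successful with conditional probability at least $4^j/(4n^2)$. By Chernoff's bound, the phase has fewer than $2^j$ successful pairs with probability at most $e^{-C2^j/32}$. For large $C$, these probabilities sum to at most $\varepsilon/2$. If none of the failures occurs, then by induction phase $j$ ends below level $2^j$. Phase 0 thus ends at the target.

*(b)* Let $K=\lfloor n^{1/3}\rfloor$, $M=12/\rho$ and $a_t=\min(1,2^{K-t})$. Define
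$$\Phi(t,m)=\sum_{s=1}^t\frac{a_s}s-\frac{a_tM(t-m)}n .$$
The potential is 0 at the target, and initially it is $\Omega(\log n)$ with high probability. We show that an iteration with sample size $z$ decreases $\Phi$ by $O(z/(n^2\log n))$ in expectation. Since $\Phi$ is bounded, optional stopping then gives (b).

At levels $t>2K$, every move changes $\Phi$ by $O(2^{-K})$, which suffices. So let $1\le t\le2K$. We have $M(t+1)/n\le1/(2(t+1))$ and $a_s/2\le a_{s+1}\le a_s$ for all $s$. Consequently:

- a raise increases $\Phi$ by at least $a_t/(8t)$;
- a drop decreases it by at most $2a_t/t$;
- a fill increases it by $a_tM/n$, and a drain decreases it by the same amount.

Off the diagonal, drops and drains each have probability at most $t/n$. By Lemma 3(b), the expected change is at least
$$\frac{a_t}n\Bigl(\frac{\rho M}3-2-\frac{Mt}n\Bigr)\ge0 .$$
On the diagonal, it is at least
$$a_t\Bigl(\frac{A_z(u_t)}{16t}-\frac{2Mt}{n^2}\Bigr).\tag{4}$$
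By (1) and (2), there is a constant $c_3>0$ such that $z\le c_3t\ln n$ implies $A_z(u_t)\ge1/n$. In that case (4) is nonnegative, because $t^2=o(n)$. If $z>c_3t\ln n$, the expected decrease is at most $2Mt/n^2\le2Mz/(c_3n^2\ln n)$, as required.

*(c)* Apply Lemma 5 with $L=n^3$. With high probability, either $T\ge n^3$, or iteration $\sigma$ begins at a distance above $k=\Theta(n)$. In the first case the cost is at least $n^3$. In the second, Theorem 9 shows that $\Omega(n^2)$ further iterations are needed with probability at least $1/2$. Each of them uses more than $k$ examples. □

## 7. CONCLUSIONS

The uniform distribution is a boundary case for Linear GP. Any constant bias towards 1 turns its neutral steps into barriers, and these are hardest to cross near the target. The algorithm then needs accurate comparisons early and noisy comparisons late. Growing samples and memoryless rules cannot provide this in polynomial time, but a geometrically shrinking sample does. For arbitrary schedules, we found the exact runtime exponent for all $p\in[1/2,1)$ and the optimal order of the number of examples for $p=1/2$.

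Our results concern single weight flips and identically distributed input bits. We do not know whether some schedule works for all product distributions with probabilities bounded away from 0 and 1. The best exponent for a non-increasing sequence fixed in advance also remains open. By Theorems 8 and 9 it lies between $\gamma(p)$ and $\frac12(p/q+q/p)^2$.
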